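# On list colouring and semidefinite relaxations based on the ϑ-function

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Pasechnik and Warners relaxed the $k$-colouring problem to a semidefinite feasibility problem with one vector for each vertex and colour. They proved that it is feasible exactly when $k\ge\vartheta(\bar G)$, by averaging over all permutations of the colours. We ask what the relaxation computes when every vertex has its own list of colours, so that this symmetry is lost.

For graphs with at least one edge, we show that lists of size $\lceil\vartheta(\bar G)\rceil+1$ always suffice, and that the extra colour can be necessary. If the triangle inequalities involving the 'truth vector' are added, the required size is at most $\vartheta^+(\bar G)/\delta+O(1)$. Here $\vartheta^+$ is Szegedy's variant of $\vartheta$ and $\delta=0.596347\ldots$ is the Euler–Gompertz constant. Large blow-ups of every graph attain this bound up to the additive constant. For level $r$ of the Lasserre hierarchy, feasibility with $t$ common colours implies feasibility for all lists of size $Cr^2t\ln(rt)$, with $C$ an absolute constant, while lists of size $r(t-1)$ may fail. For correspondence colouring no such bounds exist: when $\vartheta(\bar G)$ is bounded, the required number of colours is of the order of the square root of the degeneracy.

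**Keywords:** List colouring, semidefinite programming, Lovász ϑ-function, Lasserre hierarchy, correspondence colouring

## 1 Introduction

The Lovász number $\vartheta(\bar G)$ [16] is a lower bound on the chromatic number $\chi(G)$ of a graph $G=(V,E)$. Its description by vector colourings, due to Karger *et al.* [12], does not refer to individual colours. De Klerk *et al.* [8] studied a larger semidefinite programming (SDP) relaxation, called (SDFP), in which each pair of a vertex and a colour has its own vector. They showed that the least number of colours for which it is feasible is $\lceil\vartheta(\bar G)\rceil$ [8, Theorem 5.1].

Unlike a vector colouring, (SDFP) still makes sense if each vertex $i$ must take its colour from a list $L_i$. This suggests a question: *how long must the lists be for (SDFP) to be feasible, whatever the lists are?*

For actual colourings the answer is the choice number, which is not bounded in terms of $\chi(G)$. Erdős *et al.* [10] showed that it is unbounded on bipartite graphs. Alon showed that it grows at least logarithmically with the minimum degree [2], and that it is $O(\chi(G)\log|V|)$ [1]. Subspace choosability, a vector analogue that measures dimension, also grows with the degree [6]. On the other hand, the fractional choice number equals the fractional chromatic number [3]. We know of no earlier work on the semidefinite question.

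We prove that lists cost (SDFP) at most one colour. The answer changes when one adds the inequalities (16) of [8]. With identical lists, these only replace $\vartheta$ by Szegedy's number $\vartheta^+$ [18], and so have no effect on perfect graphs. With arbitrary lists, they raise the required size for large complete multipartite graphs by a factor that tends to $1/\delta=1.6768\ldots$ as the number of parts grows. Here
$$\delta=\int_0^\infty\frac{e^{-x}}{1+x}\,dx .$$
We show that this is the worst asymptotic ratio to $\vartheta^+$ over all graphs.

We then show that no fixed level of the Lasserre hierarchy [15] detects the growth of the choice number with the degree. Kothari and Manohar [13] constructed solutions at higher levels for ordinary colouring from solutions for independent sets. Their construction lets a vertex have several colours and loses a factor depending on $|V|$. Potechin and Xu [17] treated random graphs with exactly one colour per vertex. Our result concerns arbitrary lists, requires exactly one colour per vertex, and does not depend on $|V|$.

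Finally, we consider the correspondence colourings of Dvořák and Postle [9]. Here even (SDFP) detects large degrees, although on bipartite graphs it sees only about the square root of Bernshteyn's lower bound [5]. A related extension of $\vartheta$, to signed graphs, is studied in [7].

### Outline of this paper

Section 2 defines the relaxations. Section 3 reduces the list problem to an extremal problem that does not involve the graph. We solve this problem without the extra inequalities in Section 4, and with them in Section 5. Sections 6 and 7 deal with the Lasserre hierarchy and with correspondence colouring. Two analytic arguments are deferred to the appendices.

## 2 An SDP relaxation of list colouring

All graphs are finite and simple, and have at least one edge. Given lists $L_i$ $(i\in V)$, problem (SDFP) asks for a unit vector $u_0$ and vectors $u_{ip}$ $(p\in L_i)$ such that
$$\|u_{ip}\|^2=\langle u_0,u_{ip}\rangle,\qquad \sum_{p\in L_i}u_{ip}=u_0,\qquad \langle u_{ip},u_{jp}\rangle=0\quad(ij\in E,\ p\in L_i\cap L_j).\tag{1}$$
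For identical lists this is the problem of [8]: the matrix used there is the Gram matrix of the vectors $2u_{ip}-u_0$ and the truth vector $u_0$.

Problem (SDFP⁺) also requires $\langle u_{ip},u_{jq}\rangle\ge0$ for all indices. Given (1), this is equivalent to the triangle inequalities involving $u_0$, which are (16) in [8].

Let $\bar k_\ell(G)$ be the least $k$ such that (SDFP) is feasible for all lists of size $k$. Define $\bar k^+_\ell(G)$ in the same way from (SDFP⁺). Enlarging a list preserves feasibility, since new colours can be given the zero vector.

By [12], $\vartheta(\bar G)$ is the least $t$ for which there are vectors $x_i$ with
$$\|x_i\|^2\le t-1\quad(i\in V),\qquad \langle x_i,x_j\rangle=-1\quad(ij\in E).\tag{2}$$
Requiring also $\langle x_i,x_j\rangle\ge-1$ for all $i,j$ gives $\vartheta^+(\bar G)$. In both cases the norms can be increased at will by adding mutually orthogonal components.

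The *blow-up* $G[m]$ replaces each vertex by $m$ independent copies and each edge by a complete bipartite graph. This changes neither $\vartheta(\bar G)$ nor $\vartheta^+(\bar G)$.

## 3 Separating the lists from the graph

Fix $k\ge2$, and let $A,B$ range over the $k$-subsets of $\mathbb N$. A *selector* consists of a unit vector $u_0$ and vectors $y_{Ap}$ $(p\in A)$ in a Hilbert space such that
$$\sum_{p\in A}y_{Ap}=u_0,\qquad \|y_{Ap}\|^2=\langle u_0,y_{Ap}\rangle=\frac1k,$$
and whose Gram matrix is invariant under permutations of $\mathbb N$. It is *nonnegative* if all its inner products are.

If $|A\cap B|=s$, then $\langle y_{Ap},y_{Bq}\rangle$ takes one of the values in Table 1.

| Position of $p$ and $q$ | Inner product |
|---|---|
| $p=q$ | $a_s$ |
| $p\ne q$, both in $A\cap B$ | $b_s$ |
| exactly one in $A\cap B$ | $c_s$ |
| neither in $A\cap B$ | $d_s$ |

Table 1: The inner products of a selector

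Summing over $q\in B$ gives
$$a_s+(s-1)b_s+(k-s)c_s=\frac1k\quad(s\ge1),\qquad sc_s+(k-s)d_s=\frac1k\quad(s<k),\tag{3}$$
where terms with coefficient zero are omitted. We call $g=k^2a_1$ the *weight* of the selector.

For orthonormal vectors $e_p$, put
$$f_{Ap}=e_p-\frac1{k-1}\sum_{q\in A\setminus p}e_q,\qquad h_{Ap}=\sum_{q\in A\setminus p}e_p\wedge e_q ,$$
where the $e_p\wedge e_q=-e_q\wedge e_p$ with $p<q$ are orthonormal. Both families sum to zero over $p\in A$.

**Lemma 3.1** *A selector of weight $g$ has $g\ge1$ and, up to isometry, the form*
$$y_{Ap}=\frac1k\left(u_0\oplus\sqrt{g-1}\,f_{Ap}\right)\oplus z_{Ap},\qquad\sum_{p\in A}z_{Ap}=0.\tag{4}$$

**Proof:** Take sets $A_1,A_2,\ldots$ that meet pairwise in $\{p\}$. The vectors $y_{A_np}$ have equal norms and equal pairwise inner products. Their running averages therefore converge, say to $w_p$. Put $\xi_p=kw_p-u_0$, which is orthogonal to $u_0$.

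The product $\langle w_p,y_{Aq}\rangle$ is $a_1$ if $p=q$, is $c_1$ if $p\in A\setminus q$, and is $d_0$ if $p\notin A$. By (3), this says
$$\langle\xi_p,y_{Aq}\rangle=\frac{g-1}{k}\langle e_p,f_{Aq}\rangle .$$
Averaging over the sets that define $w_q$ gives $\langle\xi_p,\xi_q\rangle=(g-1)\langle e_p,e_q\rangle$. Orthogonal projection onto the closed span of $u_0$ and the $\xi_p$ now yields (4). □

The next two lemmas show that the largest weight of a selector governs the list problem.

**Lemma 3.2** *Suppose that a selector of weight $g$ exists, and that*
$$\vartheta(\bar G)-1\le\tau:=\frac{k(k-2)}{(k-1)^2}\,(g-1).$$
*Then $\bar k_\ell(G)\le k$. If the selector is nonnegative and $\vartheta^+(\bar G)-1\le\tau$, then $\bar k_\ell^+(G)\le k$.*

**Proof:** Put $\varepsilon=(k-1)^{-2}$, so that $\tau=(1-\varepsilon)(g-1)$. Take vectors as in (2) with $\|x_i\|^2=\tau$. For $A=L_i$, define
$$u_{ip}=\frac1k\left(u_0\oplus (x_i\otimes f_{Ap})\oplus\sqrt\varepsilon\,h_{Ap}\right)\oplus\sqrt{\frac{1-\varepsilon}{1+\tau}}\,\big((1\oplus x_i)\otimes z_{Ap}\big).\tag{5}$$
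These vectors sum to $u_0$ over $p\in L_i$, and $\langle u_0,u_{ip}\rangle=1/k$.

Write $f,h,y$ for the vectors indexed by $(L_i,p)$, and $f',h',y'$ for those indexed by $(L_j,q)$. The product $\langle u_{ip},u_{jq}\rangle$ is an affine function of $\langle x_i,x_j\rangle$. Its values at $\tau$ and at $-1$ are, respectively,
$$S=(1-\varepsilon)\langle y,y'\rangle+\varepsilon\,\frac{1+\langle h,h'\rangle}{k^2},\qquad T=\frac{1-\langle f,f'\rangle+\varepsilon\langle h,h'\rangle}{k^2}.$$
In the four cases of Table 1, the pair $(\langle f,f'\rangle,\langle h,h'\rangle)$ equals
$$\big(1+(s-1)\varepsilon,\ s-1\big),\quad\Big((s-2)\varepsilon-\tfrac2{k-1},\ -1\Big),\quad\Big((s-1)\varepsilon-\tfrac1{k-1},\ 0\Big),\quad(s\varepsilon,\ 0).$$
Hence $S=1/k$ if $(i,p)=(j,q)$, and $T=0$ if $p=q$. This proves (1).

The same values show that $T\ge0$ always, because $s\le k-1$ in the last case. They also show that $S\ge0$ for a nonnegative selector. For $\vartheta^+$ we can arrange that every $\langle x_i,x_j\rangle$ lies in $[-1,\tau]$, and the second assertion follows. □

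**Lemma 3.3** *If $\bar k_\ell(G[m])\le k$ for all $m$, then some selector has weight at least $\vartheta(\bar G)$. If $\bar k^+_\ell(G[m])\le k$ for all $m$, then some nonnegative selector has weight at least $\vartheta^+(\bar G)$.*

**Proof:** Give the $\binom Nk$ copies of each vertex all $k$-subsets of $\{1,\ldots,N\}$ as lists. Average the Gram matrix of a solution over the permutations of the $N$ colours. Then let $N\to\infty$ along a subsequence on which all entries converge.

We obtain a selector $y^i$ for each $i\in V$, with a common $u_0$, such that $y^i_{Ap}\perp y^j_{Bp}$ for $ij\in E$. Let $g_i$ be its weight, and let $w^i_1$ be the limit vector from the proof of Lemma 3.1. The vectors $x_i=kw^i_1-u_0$ satisfy
$$\|x_i\|^2=g_i-1,\qquad\langle x_i,x_j\rangle=k^2\langle w_1^i,w_1^j\rangle-1 .$$
The last expression is $-1$ on edges. In the nonnegative case it is at least $-1$ for all pairs. So (2) holds with $t=\max_ig_i$. □

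## 4 Lists cost at most one colour

**Theorem 4.1** *Every graph $G$ satisfies*
$$\lceil\vartheta(\bar G)\rceil\le\bar k_\ell(G)\le\lceil\vartheta(\bar G)\rceil+1 .$$
*For all large $m$, the number $k=\bar k_\ell(G[m])$ satisfies $\vartheta(\bar G)\le k-1+1/k$. In particular, if $\vartheta(\bar G)$ is an integer, then $\bar k_\ell(G[m])=\vartheta(\bar G)+1$ for all large $m$.*

**Proof:** The lower bound follows from [8, Theorem 5.1] by taking identical lists.

Since $\|f_{Ap}\|^2=k/(k-1)$, taking norms in (4) gives $g\le k-1+1/k$. For this value of $g$, formula (4) with $z=0$ defines a selector. It gives $\tau=k-2$ in Lemma 3.2, which proves the upper bound.

The sequence $\bar k_\ell(G[m])$ is nondecreasing and bounded, so it is eventually constant. Lemma 3.3 applies to its final value and proves the remaining assertions. □

**Remark 4.1** The solution is explicit. From vectors as in (2) with $\|x_i\|^2=k-2$, one obtains
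$$u_{ip}=\frac1k\Big(u_0\oplus(x_i\otimes f_{L_ip})\oplus\frac{h_{L_ip}}{k-1}\Big).$$
The middle term corresponds to the Kronecker product of [8]. The last term cancels its dependence on the size of $L_i\cap L_j$ in the edge constraints.

## 5 The effect of the triangle inequalities

We now find the largest weight of a nonnegative selector. Define
$$g_k=k-\sum_{i=1}^{k-1}\ \prod_{j=i}^{k-1}\frac{j(j+1)}{j(j+1)+k}.$$
For example, $g_2=3/2$ and $g_3=31/15$. Appendix 1 shows that
$$g_k=\delta k+O(1).\tag{6}$$

**Lemma 5.1** *Every nonnegative selector has weight at most $g_k$.*

**Proof:** For a $(k+1)$-set $M$ containing $1,2,3$, put
$$\omega_M=\sum_{(p,q)\in\{(1,2),(2,3),(3,1)\}}\left(y_{M\setminus p,\,q}-y_{M\setminus q,\,p}\right).$$
Let $1\le s\le k-1$. If $|M\cap M'|=s+2$, expansion by Table 1 gives
$$\tfrac16\langle\omega_M,\omega_{M'}\rangle=a_{s+1}-b_{s+1}-a_s+2c_s-d_s.\tag{7}$$
This number is nonnegative. For $s=k-1$ it is a multiple of a squared norm. For smaller $s$ there are infinitely many sets $M$ with this pairwise intersection size, and infinitely many vectors of equal norm cannot have a common negative inner product.

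Put $j=k-s$. Since the $b$'s are nonnegative, (7) and (3) give
$$a_{s+1}-a_s\ge d_s-2c_s=\frac{1/k-(k+j)c_s}{j},\qquad jc_s\le\frac1k-a_s.\tag{8}$$
Let $\nu_j=(j+1)(1-ka_{k-j})$, so that $\nu_0=0$. Eliminating $c_s$ from (8) yields
$$\nu_j\ge\frac{j(j+1)}{j(j+1)+k}\,(1+\nu_{j-1})\qquad(1\le j\le k-1).$$
The weight is $k-\nu_{k-1}$, and iterating this inequality bounds it by $g_k$. □

**Lemma 5.2** *There is a nonnegative selector of weight $g_k$.*

**Proof:** Consider the linear system
$$2j(k-j)\alpha_j-(j-1)^2\alpha_{j-1}-(k-j-1)^2\alpha_{j+1}=\mathbf 1[j=1]\qquad(1\le j\le k-1).\tag{9}$$
A positive diagonal similarity turns its matrix into the symmetric tridiagonal matrix with diagonal entries $2j(k-j)$ and off-diagonal entries $-j(k-j-1)$. Every row of that matrix sums to $k$. It is thus strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence (9) has a solution with all $\alpha_j\ge0$.

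We use a Hoeffding-type expansion in orthonormal vectors $e_R\perp u_0$, indexed by sets of colours:
$$y_{Ap}=\frac1k\Big(u_0+\sum_{\emptyset\ne R\subsetneq A}\sqrt{\alpha_{|R|}}\,\big(k\mathbf 1[p\in R]-|R|\big)e_R\Big).$$
These vectors sum to $u_0$, have inner product $1/k$ with $u_0$, and have an invariant Gram matrix. So (3) holds. For $2\le s\le k$,
$$k^2b_s=1+\sum_{j=1}^{k-1}\alpha_j\left[(k-j)^2\binom{s-2}{j-2}-2j(k-j)\binom{s-2}{j-1}+j^2\binom{s-2}{j}\right].$$
By (9), the total coefficient of $\binom{s-2}{j-1}$ vanishes for $1\le j\le k-1$. Hence $b_s=0$. Now (3) gives $a_k=1/k$, so we have a selector.

The numbers $a_s$ and $d_s$ are sums of squares. Also $c_s=(1/k-a_s)/(k-s)\ge0$ by the Cauchy–Schwarz inequality. Thus the selector is nonnegative.

Finally, for $R\subseteq M$, the coefficient of $e_R$ in $y_{M\setminus p,\,q}$ is a fixed multiple of
$$(k-|R|)\mathbf 1[p\notin R]-k\mathbf 1[p,q\notin R].$$
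This is a function of $p$ plus a symmetric function of $p$ and $q$, so $\omega_M=0$. Both inequalities in (8) are therefore equalities, and the weight is $g_k$. □

**Theorem 5.1** *Let $G$ be a graph and $k\ge2$.*

1. *If $\vartheta^+(\bar G)\le1+\frac{k(k-2)}{(k-1)^2}(g_k-1)$, then $\bar k_\ell^+(G)\le k$.*
2. *If $\vartheta^+(\bar G)>g_k$, then $\bar k^+_\ell(G[m])>k$ for all large $m$.*

*Consequently, with an absolute implied constant,*
$$\bar k_\ell^+(G)\le\lim_{m\to\infty}\bar k^+_\ell(G[m])=\frac{\vartheta^+(\bar G)}{\delta}+O(1).$$

**Proof:** The first assertion follows from Lemmas 3.2 and 5.2, and the second from Lemmas 3.3 and 5.1. The first also applies to every $G[m]$. Both thresholds are $\delta k+O(1)$ by (6). □

## 6 Higher levels of the Lasserre hierarchy

A function on $\prod_iL_i$ is *$S$-local* if it depends only on the colours of the vertices in $S$. Let $\mathcal F_d$ be the span of the $S$-local functions with $|S|\le d$. Let $\mathcal N_d$ be the span of those $S$-local functions, $|S|\le d$, that vanish whenever the colouring is proper on $S$.

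Level $r$ of the hierarchy is *feasible* if there is a linear functional $\Lambda$ on $\mathcal F_{2r}$ with
$$\Lambda(1)=1,\qquad\Lambda(f^2)\ge0\quad(f\in\mathcal F_r),\qquad\Lambda(\mathcal N_{2r})=0.\tag{10}$$
Let $\chi_r(G)\le\chi(G)$ be the least number of common colours for which (10) is feasible. Let $\mathrm{ch}_r(G)$ be the least $k$ for which it is feasible for all lists of size $k$.

The main step is the following lemma, proved in Appendix 2.

**Lemma 6.1** *There is an absolute constant $C$ such that $\mathrm{ch}_r(H)\le Cr^2t\ln(rt)$ for all $r\ge1$, all $t\ge2$ and all $t$-colourable graphs $H$.*

**Theorem 6.1** *Let $r\ge1$ and $t=\chi_r(G)$. Then*
$$t\le\mathrm{ch}_r(G)\le Cr^2t\ln(rt).$$
*If $G$ is a complete $t$-partite graph with parts of size $\binom{rt-1}{r-1}$, then $\mathrm{ch}_r(G)>r(t-1)$.*

**Proof:** The first inequality is immediate. For the second, let lists $L_i$ be given. Let $H$ be the complete $t$-partite graph with parts $V\times\{a\}$, $a=1,\ldots,t$, and give $(i,a)$ the list $L_i$. Let $\Lambda_1$ solve (10) for $G$ with $t$ common colours. Let $\Lambda_2$ solve it for $H$ with these lists, which Lemma 6.1 allows.

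Given colourings $a$ of $G$ and $\sigma$ of $H$, give vertex $i$ the colour $\sigma(i,a_i)$. This substitution maps $\mathcal F_d$ into the tensor product of the two corresponding spaces of degree $d$. Compose it with $\Lambda_1\otimes\Lambda_2$. The result is nonnegative on squares, because a Kronecker product of positive semidefinite matrices is positive semidefinite.

Now expand an $S$-local generator of $\mathcal N_{2r}$ according to the value of $a|_S$. Terms with $a|_S$ improper are annihilated by $\Lambda_1$, and the others by $\Lambda_2$. So (10) holds.

For the last assertion, take $rt-1$ colours. In each part, use every set of $r(t-1)$ colours as a list. In part $a$, inspect $r$ vertices in turn by a fixed rule, each time choosing a list that avoids the colours already seen. Let $f_{ap}\in\mathcal F_r$ indicate that colour $p$ is seen. Then $\sum_pf_{ap}=r$, and $f_{ap}f_{bp}\in\mathcal N_{2r}$ for $a\ne b$. A solution of (10) would satisfy
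$$\Lambda\Big(1-\sum_af_{ap}\Big)=\Lambda\Big(\big(1-\sum_af_{ap}\big)^2\Big)\ge0 .$$
Summing over $p$ gives $rt-1\ge rt$, a contradiction. □

## 7 Correspondence colouring

In correspondence colouring, every vertex has the colours $1,\ldots,k$, and every edge $ij$ carries a matching of forbidden pairs $(p,q)$. In (1) we then require $u_{ip}\perp u_{jq}$ for these pairs. Let $\bar k_c(G)$ be the least $k$ for which this problem is feasible for all matchings. Every larger $k$ then has the same property.

**Theorem 7.1** *Let $G$ have maximum degree $\Delta$ and degeneracy $D$, and put $\tau=\vartheta(\bar G)-1$. Then*
$$\frac{\sqrt D}{25}<\bar k_c(G)\le1+\left\lceil\sqrt{\tau\min\{\Delta,4D\}}\,\right\rceil .$$
*If $n$ is the square of a prime power, then $\bar k_c(K_{n,n})=\sqrt n+1$.*

**Proof:** Extend each matching to a permutation matrix $P_{ij}=P_{ji}^T$. Let $P$ be the block matrix with these blocks on edges and zero blocks elsewhere. Let $X$ be the Gram matrix of vectors as in (2) with $\|x_i\|^2=\tau$, and let $J$ be the $k\times k$ all-one matrix. For $\beta>0$, the matrix
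$$Y=(P-\tau\beta I)^2+(P+\beta I)^2\circ(X\otimes J)$$
is positive semidefinite by Schur's product theorem. Its edge blocks are $-2(1+\tau)\beta P_{ij}$. Its diagonal blocks are $(1+\tau)(\deg i+\tau\beta^2)I$.

Take $\beta^2=\Delta/\tau$ and suppose that $k-1\ge\sqrt{\tau\Delta}$. After scaling and increasing the diagonal, $Y$ has edge blocks $-P_{ij}/(k-1)$ and diagonal blocks $I$. Put $\Pi=I-J/k$. Choose vectors $u_{ip}-u_0/k$, orthogonal to $u_0$, whose Gram matrix has blocks $\Pi Y_{ij}\Pi/k$. They solve the problem.

For the bound in terms of $D$, orient $G$ with all out-degrees at most $D$, and write $P=W+W^T$ accordingly. Replace each $(P+\gamma I)^2$ above by $(W+\gamma I)(W+\gamma I)^T$. This halves the edge blocks and replaces degrees by out-degrees. So $k-1\ge2\sqrt{\tau D}$ suffices.

For the lower bound, note that $k=1$ is infeasible, and let $2\le k\le\sqrt D/25$. Pass to a subgraph with $n$ vertices and $m\ge Dn/2$ edges. Every solution satisfies
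$$\sum_{ij\in E}\sum_{p,q}(P_{ij}-J/k)_{pq}\langle u_{ip},u_{jq}\rangle=-\frac mk,\qquad\sum_p\|u_{ip}\|^2=1.\tag{11}$$
We use random matchings as in [5], and Grothendieck's inequality with a union bound as in [11].

Since the real Grothendieck constant is below $2$, (11) gives unit vectors $x_i,y_i\in\mathbb R^k$, with entries $\pm\|u_{ip}\|$, such that
$$\sum_{ij\in E}x_i^T(P_{ij}-J/k)y_j\ge\frac m{2k}.$$
Fix a $\frac14$-net of the unit ball with at most $9^k$ points. Restricting the $x_i,y_i$ to the net reduces the maximum of this form by a factor of at most two.

For independent uniform permutations and fixed net points, the summands are independent, have mean zero, are bounded by $1$, and have variance at most $1/(k-1)$. By Bernstein's inequality, their sum reaches $m/(4k)$ with probability at most $e^{-0.015m/k}<9^{-2kn}$. So some choice of matchings is infeasible.

Finally, let $k$ be a prime power and $n=k^2$. Identify each side of $K_{n,n}$ with $\mathbb F_k^2$. Forbid the pairs $(p,p+x\cdot y)$ on the edge $xy$. The matrix with blocks $P_{xy}-J/k$ splits into a zero block and the matrices $(\psi(x\cdot y))_{x,y}$, where $\psi$ runs over the nontrivial additive characters. Its norm is therefore $k$.

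In the first sum of (11) we may replace $u_{ip}$ by $u_{ip}-u_0/k$. This gives $k^3\le kn(1-1/k)$, which is false. Hence $\bar k_c(K_{n,n})>k$, and the upper bound gives equality. □

## 8 Conclusions

The relaxation (SDFP) remains tied to the ϑ-function when the colours are no longer interchangeable: lists cost at most one colour. With the inequalities of (SDFP⁺), the worst asymptotic cost is the factor $1/\delta$. At every fixed level of the Lasserre hierarchy the cost is bounded independently of the size and the degrees of the graph.

Our bounds at level $r$ are not tight, as they differ by a factor of order $r\ln(rt)$. We have also not determined the constant that results when all triangle inequalities are added.

## Appendix 1: Proof of (6)

Put $x_j=k/(j(j+1))$ and $\pi_i=\prod_{j=i}^{k-1}(1+x_j)^{-1}$. Then
$$\sum_{j=i}^{k-1}x_j=\frac ki-1,\qquad\sum_{j=i}^{k-1}x_j^2\le\frac{k^2}{i^3}.$$
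For $i\ge k^{2/3}$, the inequalities $x-x^2/2\le\ln(1+x)\le x$ give
$$0\le\pi_i-e^{1-k/i}\le e^{1-k/i}\,\frac{k^2}{i^3}=O(1/k).$$
Both $\pi_i$ and $e^{1-k/i}$ increase with $i$, so the terms with $i<k^{2/3}$ contribute $o(1)$ to either sum. Comparing with an integral, we get
$$\sum_{i=1}^{k-1}\pi_i=k\int_0^1e^{1-1/x}dx+O(1)=k\int_0^\infty\frac{e^{-w}}{(1+w)^2}dw+O(1).$$
Integration by parts shows that the last integral is $1-\delta$. □

## Appendix 2: Proof of Lemma 6.1

We start from the classical idea of assigning each colour at random to one of the $t$ classes [1, 10]. On a large graph this leaves some vertices uncoloured. We show that a certificate of infeasibility of low degree cannot exploit these vertices.

Below, $C$ and $c$ are positive absolute constants that may change from line to line.

We use one interpolation estimate repeatedly. If $f$ is a polynomial of degree at most $n\ge1$ and $z\in\mathbb C$, then Lagrange's formula gives
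$$f(z)=\sum_{l=0}^n\lambda_lf(l/n),\qquad\sum_l|\lambda_l|\le\Big(2e\max_{0\le x\le1}|z-x|\Big)^n,\tag{12}$$
with coefficients that do not depend on $f$.

The next lemma is a form of the known bound on fractional block sensitivity [14]. Its proof follows Anshu *et al.* [4].

**Lemma A.1** *Let $F$ be a complex multilinear polynomial of degree at most $d$, with $|F|\le1$ on $\{0,1\}^V$. Let $\beta\in\{0,1\}^V$ be random with $\Pr(\beta_i=1)\le\epsilon$ for all $i$. The coordinates need not be independent. Then $|\mathbb EF(\beta)-F(0)|\le18d^2\epsilon$.*

**Proof:** By rational approximation, assume that $\beta$ is uniform on a multiset $\beta^1,\ldots,\beta^M$, and that $n=\epsilon M$ is a positive integer. Let $N=\lceil\frac\pi2\sqrt n\rceil\le3\sqrt n$. With $T_N$ the Chebyshev polynomial, put
$$\phi(x)=\tfrac12\Big(1-T_N\big(1-2x\sin^2\tfrac{\pi}{2N}\big)\Big).$$
Then $\phi(0)=0$, $\phi(1)=1$, and $\phi$ maps $[0,n]$ into $[0,1]$.

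Let $z_1,\ldots,z_M$ be independent Bernoulli variables of mean $x$, and put
$$R(x)=\mathbb E\,F\Big(\big(\phi(\textstyle\sum_lz_l\beta_i^l)\big)_{i\in V}\Big).$$
This polynomial has degree at most $dN$ and is bounded by $1$ on $[0,1]$. Markov's inequality for polynomials gives $|R'(0)|\le2d^2N^2$. On the other hand, $R'(0)=M(\mathbb EF(\beta)-F(0))$. □

Fix a proper $t$-colouring $a$ of $H=(V,E)$ and lists $L_i$ of size $k$. Put
$$d=2r,\qquad\eta=\frac1{2(d+1)t},\qquad\mu=\eta k .$$
A *state* $\sigma$ gives each vertex $i$ a label in $L_i\cup\{0,*\}$, so that no two adjacent vertices have the same colour. The labels $0$ and $*$ are not colours.

For a function on states, $\|\cdot\|$ is the maximum modulus. Its *degree* is at most $d$ if it is a sum of $S$-local functions with $|S|\le d$. Let $\mathcal Z$ be the span of the $S$-local functions, $|S|\le d$, that vanish whenever no vertex of $S$ has label $0$.

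Suppose that every member of a product set $\prod_i\Sigma_i$ is a state. Let $y_i$ be complex measures of total mass $1$ on the sets $\Sigma_i$. We write $Q[y]$ for the integral of $Q$ against their product.

**Lemma A.2** *If $Q$ has degree at most $d$ and $\|y_i\|_1\le11$ for all $i$, then $|Q[y]|\le C^d\|Q\|$.*

**Proof:** Write $y_i=\pi_i^0+6(\pi_i^1-\pi_i^2)+6\sqrt{-1}\,(\pi_i^3-\pi_i^4)$, with probability measures $\pi_i^l$ on $\Sigma_i$. The polynomial $Q[\pi^0+\frac14\sum_{l=1}^4x_l(\pi^l-\pi^0)]$ has degree at most $d$, and is bounded by $\|Q\|$ on $[0,1]^4$. Apply (12) in each variable. □

We now define a random recolouring with parameter $\gamma\in[0,1]$. Each colour $p$ independently receives a triple $\omega_p$ of independent data:

- a uniform *layer* in $\mathbb Z_{d+1}$;
- a uniform *type* in $\{1,\ldots,t\}$;
- a *status*, which is free, kept or dropped with probabilities $\frac12$, $\frac\gamma2$ and $\frac{1-\gamma}2$.

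A vertex labelled $*$ or with a kept colour retains its label. All other vertices *move*. The *target* of a moving vertex is the layer of its colour plus one, or layer $0$ if its label is $0$.

For a moving vertex $i$, let $A_i$ be the set of free colours in $L_i$ that have type $a_i$ and lie in its target layer. Call $i$ *bad* if $\big||A_i|-\mu\big|>\mu/4$. A bad vertex gets label $0$. The other moving vertices independently get uniform colours from their sets $A_i$.

The outcome is again a state. Let $P_\gamma Q(\sigma)$ be the expected value of $Q$ at the outcome, starting from $\sigma$. The operator $P_\gamma$ preserves $S$-locality.

For an $S$-local $Q$, the difference between kept and dropped matters only for colours that occur on $S$. So on functions of degree at most $d$, the operator $P_\gamma$ is a polynomial in $\gamma$ of degree at most $d$. We define $K$ as its value at $\gamma=2$. By (12),
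$$K=\sum_{l=0}^d\lambda_lP_{l/d},\qquad\sum_l|\lambda_l|\le(4e)^d.\tag{13}$$

**Lemma A.3** *Let $Q$ be $S$-local with $|S|\le d$. Then $KQ(\sigma)=Q(\sigma)$ whenever no vertex of $S$ has label $0$. In particular, $Q-KQ\in\mathcal Z$.*

**Proof:** At $\gamma=2$, the three statuses have weights $\frac12$, $1$ and $-\frac12$. Fix all layers and types. Group the terms of $KQ(\sigma)$ by the set $U$ of colours that occur on $S$ and are not kept. The group with $U=\emptyset$ contributes $Q(\sigma)$.

If $U\ne\emptyset$, the layers of its colours form a nonempty proper subset of $\mathbb Z_{d+1}$. Such a subset is not invariant under adding one. So some $p\in U$ lies in a layer that is not the target of any vertex of $S$. Changing $p$ from free to dropped does not affect the outcome on $S$, and it reverses the sign of the weight. The group therefore contributes zero. □

**Lemma A.4** *For $Q\in\mathcal Z$ and $\gamma\in[0,1]$, one has*
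$$\|P_\gamma Q\|\le C^d\exp\big(-c\mu/\ln(1/\eta)\big)\,\|Q\| .$$

**Proof:** Fix $\sigma$, and assume $\|Q\|=1$. Given $\omega$, flags $\beta\in\{0,1\}^V$ and $\lambda\in\mathbb C$, we define measures $y_i$, writing $[p]$ for a point mass. A vertex that does not move has $y_i=[\sigma_i]$. A moving vertex with $\beta_i=1$ has $y_i=[0]$. The other moving vertices have
$$y_i=[*]+\frac{\lambda\sum_{p\in A_i}([p]-[*])}{\mu-\lambda(\mu-|A_i|)}.\tag{14}$$
Every choice of labels from these supports is a state.

Let $\Phi(\lambda)=\sum_n\Phi_n\lambda^n$ be the expectation of $Q[y]$ when exactly the bad vertices are flagged. It is analytic for $|\lambda|<4$, and $\Phi(1)=P_\gamma Q(\sigma)$. For $|\lambda|\le2$ we have $\|y_i\|_1\le11$, so Lemma A.2 gives
$$|\Phi(\lambda)|\le C^d\qquad(|\lambda|\le2).\tag{15}$$

We next show that $\Phi$ is very small near the origin. Form $\omega'$ from $\omega$ by independently retaining each $\omega_p$ with probability $\rho$ and resampling it otherwise. The moving vertices, their targets and the sets $A_i$ are still determined by $\omega$. Let $A_i'$ be defined like $A_i$, with the same target, but from the data $\omega'$.

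Flag a moving vertex when $\big||A_i'|-\mu\big|>\mu/4$. Let $\Psi(\lambda,\rho)=\sum_n\Psi_n(\rho)\lambda^n$ be the resulting expectation of $Q[y]$. It is analytic for $|\lambda|<\eta$, and $\Psi_n(1)=\Phi_n$.

Each $\Psi_n$ is a polynomial in $\rho$ of degree at most $n+d$. To see this, fix $\omega'$ and an $S$-local summand of $Q$. The movement, targets and flags on $S$ are determined by at most $d$ coordinates of $\omega$. Given these, the coefficient of $\lambda^l$ in (14), for $l\ge1$, is
$$\mu^{-1}\,(1-|A_i|/\mu)^{l-1}\sum_{p\in A_i}([p]-[*]).$$
This is a sum of terms that each involve at most $l$ coordinates of $\omega$. So the coefficient of $\lambda^n$ in $Q[y]$ is a sum of terms that each involve at most $n+d$ coordinates. Given $\omega'$, the coordinates of $\omega$ are independent and their laws are affine in $\rho$. This proves the degree bound.

Now let $|\lambda|\le\eta/2$ and $0\le\rho\le\eta/8$, and condition on $\omega$. For any flags we have $\|y_i\|_1\le3$. Thus $\beta\mapsto Q[y]$ has degree at most $d$ and is bounded by $C^d$. It vanishes at $\beta=0$, because $Q\in\mathcal Z$.

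For a moving vertex $i$, the colours of $L_i$ belong to $A_i'$ independently, with probabilities between $7\eta/8$ and $9\eta/8$. By Chernoff's bound, each flag has probability at most $2e^{-c\mu}$. Lemma A.1 therefore gives $|\Psi(\lambda,\rho)|\le C^de^{-c\mu}$.

Apply Cauchy's estimate in $\lambda$, and then (12) to extrapolate from $\rho\in[0,\eta/8]$ to $\rho=1$. We obtain
$$|\Phi_n|\le(2/\eta)^n\,(16e/\eta)^{n+d}\,C^de^{-c\mu}.$$
Summing the power series gives
$$|\Phi(\lambda)|\le(C/\eta)^de^{-c\mu}\qquad(|\lambda|\le\eta^2/200).\tag{16}$$
Hadamard's three-circles theorem bounds $|\Phi(1)|$ by a weighted geometric mean of (15) and (16). The weight of (16) is $\kappa=\ln2/\ln(400/\eta^2)$. Since $\eta^{-\kappa}\le2$ and $\kappa\ge c/\ln(1/\eta)$, the lemma follows. □

From now on let $k\ge C_0r^2t\ln(rt)$. Given any absolute constant $C_1$, we can choose $C_0$ so that the factor in Lemma A.4 is at most $C_1^{-d}$. Lemma A.3 shows that $K$ maps $\mathcal Z$ into itself. By (13), we may assume that its norm there is at most $\frac12$.

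It remains to remove the auxiliary label $*$. The recolouring never creates this label, so $P_\gamma$ and $K$ also act on functions of star-free states. Let $\mathcal Z_0$ be the analogue of $\mathcal Z$ for such functions.

**Lemma A.5** *Every $Q\in\mathcal Z_0$ has an extension $Q^*\in\mathcal Z$ with $\|Q^*\|\le C^d\|Q\|$.*

**Proof:** Let $\bar Q$ extend $Q$ by reading $*$ as $0$, so that $\|\bar Q\|=\|Q\|$. Put
$$Q^*=\sum_{n\ge0}K^n(\bar Q-K\bar Q)=\bar Q-\lim_{n\to\infty}K^n\bar Q .$$
By Lemma A.3, the series converges in $\mathcal Z$, and $\|Q^*\|\le2(1+(4e)^d)\|Q\|$.

The function $Q$ also has some extension $\tilde Q\in\mathcal Z$: set each of its $S$-local summands to zero when $S$ contains a star. On star-free states, $K^n\bar Q=K^n\tilde Q\to0$. Hence $Q^*$ extends $Q$. □

Combining Lemmas A.4 and A.5, and taking $C_0$ large enough, we obtain
$$\|P_\gamma Q\|\le\tfrac12(4e)^{-2d}\|Q\|\qquad(Q\in\mathcal Z_0,\ 0\le\gamma\le1).\tag{17}$$

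Suppose now that (10) is infeasible. The functionals satisfying its first two conditions form a compact convex set. Indeed, $\mathcal F_{2r}$ is spanned by products of two indicators from $\mathcal F_r$, and positivity bounds the value on such a product by $\Lambda(1)$.

Separating this set from the annihilator of $\mathcal N_{2r}$ gives $Q\in\mathcal N_{2r}$ with $\Lambda(Q)>1$ throughout the set. So $Q-1$ lies in the interior of the closure of the convex cone of sums of squares, and hence in that cone. Thus
$$Q=|F|^2,\qquad F=(1,f_1,\ldots,f_N),\qquad f_l\in\mathcal F_r .$$
Regard $F$ as a function on star-free states, by reading $0$ at vertex $i$ as a fixed colour of $L_i$. Then $|F|^2\in\mathcal Z_0$.

Let $F'=KF$. It again has degree at most $r$ and first coordinate $1$. By Lemma A.3, $F'-F$ is a sum of $S$-local functions, $|S|\le r$, that vanish when $S$ has no label $0$. Therefore
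$$|F'|^2=|F|^2+\langle F'-F,F'+F\rangle\in\mathcal Z_0 .$$
By (13), Jensen's inequality and (17),
$$\big\||F'|^2\big\|\le(4e)^{2d}\max_{0\le\gamma\le1}\big\|P_\gamma|F|^2\big\|\le\tfrac12\big\||F|^2\big\| .$$
This step can be repeated indefinitely, which is impossible because the first coordinate is always $1$. So (10) is feasible. □
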